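\documentclass[conference]{IEEEtran}
\usepackage{bm,amsmath,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Epc}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dist}{\mathop{\mathrm{dist}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\afree}{\alpha_{\mathrm{free}}}
\newcommand{\aprior}{\alpha_{\mathrm{prior}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The best convex penalty for compressed sensing under blockwise correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which convex penalty is best for noiseless compressed sensing with a
Gaussian matrix whose columns are correlated in blocks. The signal has a random
support of density $\rho$ and random signs. The penalty may depend on the
covariance but not on the realization of the matrix. For the pairwise model of
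Takeda and Kabashima, we solve the problem exactly among penalties that must
work for every choice of amplitudes. An optimal penalty is an infimal
convolution of the $\ell_1$-norm and a group norm. The $\ell_1$-norm itself is
optimal precisely when an explicit inequality holds, in particular for weak
correlation. For every $0<\rho<1$, sufficiently strong correlation puts the
optimal threshold strictly below the universal one, which no convex penalty can
improve for an i.i.d.\ matrix. When the amplitudes are independent with a known
density of finite variance, strongly correlated blocks of size $w$ bring the
threshold of convex recovery to within $1/w$ of the information-theoretic limit
$\rho$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The performance of compressed sensing is decided jointly by the sensing matrix
and the recovery program. When the matrix is changed, the program that suited
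the old one need not suit the new one.

We consider noiseless observations
\begin{equation}
 \bm y=\bm F\bm x^0,\qquad \bm F=\bm\Xi\,(\bm I_n\otimes\sqrt{\bm R}),
\end{equation}
of a signal $\bm x^0\in\Real^N$ made of $n$ blocks of size $w$. Here $\bm\Xi$
is a $P$-by-$N$ matrix with i.i.d.\ standard Gaussian entries, and $\bm R$ is a
positive definite $w$-by-$w$ matrix. We let $n\to\infty$ with $w$ and $\bm R$
fixed and $P/N\to\alpha$. The signs $\sigma_i$ of the entries of $\bm x^0$ are
independent. Each is $0$ with probability $\eps:=1-\rho$ and $\pm1$ with
probability $\rho/2$ each, where $0<\rho<1$. Recovery is attempted by
\begin{equation}
\label{eq:program}
 \text{minimize }\Phi(\bm x)\quad\text{subject to }\bm F\bm x=\bm y .
\end{equation}
It succeeds if $\bm x^0$ is the unique solution and $\Phi(\bm x^0)<\infty$.

For $\bm R=\bm I$ and $\Phi=\|\cdot\|_1$, success sets in at the universal
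threshold $\alpha_0(\rho)$, known from polytope geometry \cite{DT} and from the
replica method \cite{KWT}. Takeda and Kabashima \cite{TK2010,TK2012} studied how
correlation moves this threshold. In \cite{TK2012} they treated the pairwise model
\begin{equation}
\label{eq:pair}
 w=2,\qquad \bm R=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad |r|<1,
\end{equation}
and found, for example, that at $\rho=0.5$ the threshold rises from $0.8313$ at
$r=0$ to $0.8365$ at $r=0.9$. Huang \cite{Huang} later computed $\ell_1$
thresholds for other dependent designs. In these studies the penalty is fixed.
Is the loss then due to the matrix, or to the use of the $\ell_1$-norm with a
matrix that it does not fit?

To make the question precise, we call a \emph{penalty} any proper, lower
semicontinuous convex function $\Phi:\Real^N\to\Real\cup\{+\infty\}$ chosen
independently of $\bm\Xi$ and $\bm x^0$. No symmetry or separability is
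required. We define two optimal thresholds.
\begin{itemize}
\item The \emph{amplitude-free threshold} $\afree$ is the infimum of the rates
$\alpha$ at which some sequence of penalties satisfies
\begin{equation}
\label{eq:free}
 \Epc_{\bm\sigma}\inf_{\bm x^0:\,\mathrm{sgn}\,\bm x^0=\bm\sigma}
 \Prb_{\bm\Xi}(\text{success})\to1 .
\end{equation}
The amplitudes may thus be chosen adversarially, after the signs and before the
matrix. The $\ell_1$-norm has this property above its own threshold
$\alpha_{\ell_1}$.
\item The threshold $\aprior$ is the infimum of the rates at which some sequence
of penalties succeeds with probability tending to one when the nonzero entries
are i.i.d.\ with a known symmetric density of finite variance. The Gaussian
density of \cite{TK2012} is an example.
\end{itemize}
Clearly $\aprior\le\afree\le\alpha_{\ell_1}$. For $\bm R=\bm I$ all three equal
$\alpha_0$, as we show in Section~\ref{sec:overview}.

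Optimization over convex penalties has been studied in other settings. Celentano
and Montanari \cite{CM} bounded the error of permutation-invariant penalties
for i.i.d.\ Gaussian matrices. Tan, Yang and Rush \cite{TYR} obtained limits for
right-rotationally invariant matrices. The blockwise model is designed to break
that invariance. Traonmilin, Gribonval and Vaiter \cite{TGV} proved the
$\ell_1$-norm optimal for criteria based on restricted isometry. Penalties
adapted to correlation, such as the trace Lasso \cite{GOB}, have been proposed,
and infimal convolutions of sparse and dense penalties appear in \cite{CHL}. We
know of no earlier determination of an optimal penalty for a correlated
ensemble. The information-theoretic limit $\alpha=\rho$ \cite{WV} is attained by
spatial coupling with message passing \cite{KMSSZ,DJM}, which is not a convex
program.

In this article we determine $\afree$ and an optimal penalty for the model
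(\ref{eq:pair}) at all $\rho$ and $r$ (Theorem~\ref{th:pair}). For weak
correlation the $\ell_1$-norm is optimal in this sense, so the deviation from
universality is a property of the matrix. For strong correlation the deviation
is favorable at every density: $\afree<\alpha_0$ when $|r|$ is close enough to
one, depending on $\rho$ (Theorem~\ref{th:below}). For larger blocks and a known
amplitude density, a suitable $\bm R$ gives $\aprior<\rho+1/w$
(Theorem~\ref{th:large}).

The article proceeds as follows. We first reduce the optimization over
penalties on $\Real^N$ to a problem on one block. We then solve that problem for
pairs and compare the answer with the universal threshold. After that we turn to
larger blocks, and we close with a discussion.

\section{Overview of the analysis: reduction to one block}
\label{sec:overview}

We write $\phi$ for the standard normal density, $H(t)=\int_t^\infty\phi$, and
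$m_j(t)=\int_t^\infty(s-t)^j\phi(s)\,ds$. Thus $m_1=\phi-tH$ and $m_2=H-tm_1$.
The letter $\bm g$ always denotes an independent standard Gaussian vector, and
$|\cdot|$ is the Euclidean norm.

In the variable $\bm z=(\bm I_n\otimes\sqrt{\bm R})\bm x$ the sensing matrix is
$\bm\Xi$, and we regard penalties as functions of $\bm z$. Let $\mathcal D$ be
the cone generated by the vectors $\bm d$ with
$\Phi(\bm z^0+\bm d)\le\Phi(\bm z^0)$, and set
\[
 \delta=\Epc\Big(\sup_{\bm d\in\mathcal D,\,|\bm d|\le1}\bm g\cdot\bm d\Big)^2 .
\]
We use the theorem of Amelunxen, Lotz, McCoy and Tropp \cite[Thm.~II]{ALMT}:
with $a=\sqrt{8\ln(4/\eta)}$, recovery succeeds with probability at least
$1-\eta$ if $P\ge\delta+a\sqrt N$, and at most $\eta$ if $P\le\delta-a\sqrt N$.
Since subgradients are polar to $\mathcal D$, we have
$\delta\le\Epc\dist^2(\bm g,\partial\Phi(\bm z^0))$.

For a proper, lower semicontinuous convex $f$ on $\Real^w$, define the cost
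\begin{equation}
 C_f(\bm z)=\Epc\dist^2(\bm g,\partial f(\bm z)),
\end{equation}
which is infinite if $\partial f(\bm z)$ is empty. The cost is convex in $f$,
and $C_{f\circ\bm U}(\bm z)=C_f(\bm U\bm z)$ for orthogonal $\bm U$.

The first proposition is a tool for what follows. Optimal transport was used
earlier by Celentano \cite{Cel} to reduce symmetric penalties to separable ones.

\begin{proposition}
\label{pr:prior}
Let the blocks of $\bm x^0$ be independent copies of a vector $\bm X$ whose law
$\mu$ has a finite second moment. Put $\bm Z=\sqrt{\bm R}\bm X$ and
\[
 J(\mu)=w^{-1}\inf_f\Epc\,C_f(\bm Z).
\]
If $\alpha>J(\mu)$, a penalty of the form $\sum_bf(\bm z_b)$ succeeds with
probability tending to one. If $\alpha<J(\mu)$, every sequence of penalties
succeeds with probability tending to zero.
\end{proposition}

\begin{IEEEproof}
The first statement follows from $\delta\le\sum_bC_f(\bm z_b^0)$ and the law of
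large numbers.

For the second, we work in the Hilbert space of square-integrable
$\Real^w$-valued functions of $(\bm Z,\bm g)$. Let $\mathcal V$ consist of the
functions
\[
 \bm v=\Epc[\bm Y\mid\bm Z,\bm g]-\bm Z,
\]
where $\bm Y$ has the law of $\bm Z$ and is coupled to $(\bm Z,\bm g)$
arbitrarily. This set is convex and contains $\bm 0$. A function $\bm S$ lies in
its polar cone $\mathcal N$ exactly when $(\bm Z,\bm S)$ maximizes
$\Epc\,\bm Z\cdot\bm S$ among couplings of the two marginals. By the
Knott--Smith criterion \cite[Thm.~2.12]{Vil}, this means that
$\bm S\in\partial f(\bm Z)$ almost surely for some $f$. Hence, by Moreau's
decomposition,
\begin{equation}
\label{eq:dual}
 wJ(\mu)=\inf_{\bm S\in\mathcal N}\|\bm g-\bm S\|^2
 =\sup_{\bm v\in\mathcal V\setminus\{\bm 0\}}
 \frac{\langle\bm g,\bm v\rangle_+^2}{\|\bm v\|^2}.
\end{equation}
Fix $\bm v$ for which the last ratio exceeds $w\alpha$. Take $n$ independent
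copies $(\bm z_b^0,\bm g_b,\bm Y_b)$ of the corresponding triple, and collect
them in vectors $\bm z^0,\bm g,\bm Y\in\Real^N$.

Fix $\eta>0$ and a penalty $\Phi$. We may assume
$\Prb(\Phi(\bm z^0)<\infty)>\eta$, since otherwise the success probability is at
most $\eta$. There is then a real $q$ such that the convex set
$A=\{\Phi\le q\}$ has probability at least $\eta$, while
$\Prb(\Phi(\bm z^0)<q)\le\eta$.

Marton's transportation inequality \cite{Mar} couples $\bm Y$ to a vector
$\bm Y'$, distributed as $\bm Y$ conditioned on $A$, so that on average at most
$\sqrt{(n/2)\ln(1/\eta)}$ blocks differ. For every $B>0$ it follows that
\begin{align*}
 \Epc|\bm Y-\bm Y'|^2\le{}&4B^2\sqrt{(n/2)\ln(1/\eta)}\\
 &+2(1+\eta^{-1})\,n\,\Epc[\,|\bm Z|^2;|\bm Z|>B\,].
\end{align*}
Thus $\Epc|\bm Y-\bm Y'|^2=o(n)$, uniformly in $\Phi$.

Put $\bm d=\Epc[\bm Y'\mid\bm z^0,\bm g]-\bm z^0$. By convexity
$\bm z^0+\bm d\in A$, so $\bm d\in\mathcal D$ whenever
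$q\le\Phi(\bm z^0)<\infty$. Moreover, $\bm d$ differs from
$(\bm v(\bm z_b^0,\bm g_b))_b$ by $o(\sqrt n)$ in mean square. Therefore
$\bm g\cdot\bm d/n\to\langle\bm g,\bm v\rangle$ and $|\bm d|^2/n\to\|\bm v\|^2$
in probability. For some $\alpha'>\alpha$, and outside a set of signals of
probability $\eta+o(1)$, we conclude that either $\Phi(\bm z^0)=\infty$ or
$\delta\ge\alpha'N$. The success probability is at most $\eta+o(1)$, and $\eta$
is arbitrary.
\end{IEEEproof}

For a sign pattern $\bm\sigma\in\{0,\pm1\}^w$, let $p_{\bm\sigma}$ be its
probability and put
$O_{\bm\sigma}=\{\sqrt{\bm R}\bm x:\mathrm{sgn}\,\bm x=\bm\sigma\}$. Let $h_K$
denote the support function of a compact convex set $K\subset\Real^w$.

\begin{proposition}
\label{pr:free}
We have $\afree=\inf_K\mathcal J(K)$, where
\begin{equation}
 \mathcal J(K)=\frac1w\sum_{\bm\sigma}p_{\bm\sigma}
 \sup_{\bm z\in O_{\bm\sigma}}C_{h_K}(\bm z).
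\end{equation}
The penalty $\sum_bh_K(\bm z_b)$ satisfies (\ref{eq:free}) for
$\alpha>\mathcal J(K)$. For $\alpha<\afree$, the left side of (\ref{eq:free})
tends to zero for every sequence of penalties.
\end{proposition}

\begin{IEEEproof}
The statement on $\sum_bh_K(\bm z_b)$ again follows from the law of large
numbers. For the converse it suffices, by Proposition~\ref{pr:prior}, to find
block laws $\mu'$ with sign probabilities $p_{\bm\sigma}$ and with $J(\mu')$
arbitrarily close to $\inf_K\mathcal J(K)$ or larger.

Let $\mu$ be the block law with Gaussian amplitudes, and fix $0<\eta<1$. Consider
$\mu'=\psi\mu$, where $\psi\ge\eta$ is bounded and $\Epc[\psi\mid\bm\sigma]=1$.
These laws have the same null sets and equivalent $L^2$ norms, so they share the
cone $\mathcal N$. By (\ref{eq:dual}),
\[
 wJ(\psi\mu)=\inf_{\bm S\in\mathcal N}\Epc\,\psi|\bm g-\bm S|^2 .
\]
Comparison with $\bm S=\bm 0$ allows us to restrict the infimum to
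$\|\bm S\|\le\sqrt w(1+\eta^{-1/2})$, a weakly compact convex set. The objective
is convex and continuous in $\bm S$ and linear in $\psi$. Fan's minimax theorem
\cite{Fan} therefore lets us exchange $\sup_\psi$ and $\inf_{\bm S}$, which gives
\[
 \sup_\psi wJ(\psi\mu)\ge(1-\eta)\inf_f\sum_{\bm\sigma}p_{\bm\sigma}
 \mathop{\mathrm{ess\,sup}}_{O_{\bm\sigma}}C_f .
\]
The graph of $\partial f$ is closed, so $C_f$ is lower semicontinuous by Fatou's
lemma. The essential suprema are thus suprema.

If they are all finite, then $f$ is finite on $\Real^w$ and $K=\partial f(\bm 0)$
is compact. Let $\bm s_\lambda\in\partial f(\lambda\bm z)$ for $\lambda>0$. Then
$\bm s_\lambda\cdot\bm z\ge h_K(\bm z)$ by monotonicity, and every limit point of
$\bm s_\lambda$ as $\lambda\to0$ lies in $K$. Such a limit point belongs to
$\partial h_K(\bm z)$. Hence
$C_{h_K}(\bm z)\le\liminf_{\lambda\to0}C_f(\lambda\bm z)$, and we may replace $f$
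by $h_K$. Finally let $\eta\to0$.
\end{IEEEproof}

Let us apply this to an i.i.d.\ matrix, taking $w=1$. By convexity of the cost we
may take $f$ even in Proposition~\ref{pr:prior}. Then
$\partial f(0)=[-t,t]$ for some $t$, and at almost every other point of finite
cost $f$ is differentiable with $|f'|\ge t$. The best choice is $f(z)=t|z|$, so
\begin{equation}
\label{eq:DT}
 \aprior=\afree=\min_{t\ge0}\{\rho(1+t^2)+2\eps m_2(t)\}=\alpha_0(\rho).
\end{equation}
No convex penalty improves on the universal threshold in the absence of
correlation.

\section{The optimal penalty for the pairwise model}
\label{sec:pair}

We now take the model (\ref{eq:pair}). Define angles
$\theta_+\le\pi/4\le\theta_-$ by
\[
 \tan\theta_\pm=\sqrt{(1\mp|r|)/(1\pm|r|)} .
\]
For $\tau>0$ and $0\le c\le\tau\tan\theta$, put $\kappa=\sqrt{\tau^2+c^2}$ and let
$\Omega$ be the wedge $\{0\le\tau g_2\le cg_1\}$. Define
\begin{align}
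 I(\tau,c,\theta)={}&\Epc\big[(g_1-\tau)_+^2+(g_2-c)_+^2\,;\,\Omega\big]
 \nonumber\\
 &+\sqrt{2/\pi}\,\big(\theta-\arctan(c/\tau)\big)\,m_1(\kappa),
 \label{eq:I}\\
 \Psi(\tau,c,\theta)={}&4\eps^2I(\tau,c,\theta)+2\rho\eps\,m_2(c)\nonumber\\
 &+\tfrac12\rho^2c^2+(\rho\eps+\tfrac12\rho^2)\tau^2,
 \label{eq:Psi}\\
 \mathcal A(\tau,c)={}&\rho+\tfrac12\Psi(\tau,\tau\tan\theta_+,\theta_+)
 +\tfrac12\Psi(\tau,c,\theta_-).\nonumber
\end{align}

\begin{theorem}
\label{th:pair}
Let $0<\rho<1$ and $|r|<1$.

(i) The amplitude-free threshold is
\begin{equation}
\label{eq:main}
 \afree=\min_{\tau>0,\ \tau\tan\theta_+\le c\le\tau\tan\theta_-}
 \mathcal A(\tau,c).
\end{equation}
For a minimizer $(\tau,c)$, every rate $\alpha>\afree$ is achieved by the penalty
\begin{equation}
\label{eq:norm}
 \sum_{b=1}^{n}\min_{\bm v\in\Real^2}
 \Big\{\tau\|\bm x_b-\bm v\|_1+\kappa\sqrt{\bm v^{T}\bm R\bm v}\Big\}.
\end{equation}

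(ii) Let $\tau_1$ minimize $\mathcal A(\tau,\tau\tan\theta_-)$, and put
$c_1=\tau_1\tan\theta_-$. Then $\alpha_{\ell_1}=\mathcal A(\tau_1,c_1)$. We have
$\afree=\alpha_{\ell_1}$ if and only if
\begin{align}
 \rho^2c_1\le{}&4\rho\eps\,m_1(c_1)\nonumber\\
 &+8\eps^2\int_{c_1}^\infty(s-c_1)\phi(s)H(\tau_1s/c_1)\,ds .
 \label{eq:crit}
\end{align}
For each $\rho$, this holds for all sufficiently small $|r|$.
\end{theorem}

With (\ref{eq:norm}), the recovery program is a second-order cone program.

\begin{IEEEproof}
Changing the sign of the second coordinate, we may assume $r\ge0$. The columns
$\bm n_1,\bm n_2$ of $\sqrt{\bm R}$ are unit vectors at angle $2\theta_+$. The
rays through $\pm\bm n_1,\pm\bm n_2$ correspond to blocks with one nonzero
entry. They cut the plane into two sectors of opening $2\theta_+$ (equal signs)
and two of opening $2\theta_-$ (opposite signs). The rhombus
\[
 D_\tau=\{\bm s:|\bm s\cdot\bm n_1|\le\tau,\ |\bm s\cdot\bm n_2|\le\tau\}
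\]
has $h_{D_\tau}(\sqrt{\bm R}\bm x)=\tau\|\bm x\|_1$. Its vertices in the sectors
of type $\pm$ have norm $\tau/\cos\theta_\pm$. Let $B_\kappa$ be the disc of
radius $\kappa$ about the origin.

\emph{Step 1: rounded rhombi suffice.}
For $0\le c_\pm\le\tau\tan\theta_\pm$, put $\kappa_\pm=\sqrt{\tau^2+c_\pm^2}$. Let
$K'=K(\tau,c_+,c_-)$ be the convex set that agrees with
$D_\tau\cap B_{\kappa_\pm}$ in the sectors of type $\pm$. Its face in direction
$\bm n_i$ is a segment extending a distance $c_+$ to one side of $\tau\bm n_i$ and
$c_-$ to the other. For $\bm z$ in an open sector of type $\pm$, the face in
direction $\bm z$ is a single point of norm $\kappa_\pm$, and this point also
maximizes $\bm s\cdot\bm z$ over $D_\tau\cap B_{\kappa_\pm}$.

Let $K$ be any compact convex set. Negating $\bm x$ and exchanging its entries
are orthogonal maps in the variable $\bm z$, and they preserve the
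$p_{\bm\sigma}$. By convexity of the cost, we may assume that $K$ is invariant
under them. Put $\tau=h_K(\bm n_1)$, so that $K\subset D_\tau$. Let $k_\pm$ be the
supremum of $|\nabla h_K|$ over the points of differentiability in the open
sectors of type $\pm$. The largest cost in those sectors is at least $2+k_\pm^2$.

Taking limits of gradients, we see that the face of $K$ in any direction of a
closed sector contains a point of norm at most $k_\pm$. In particular
$k_\pm\ge\tau$. Form $K'$ with $\kappa_\pm=\min\{k_\pm,\tau/\cos\theta_\pm\}$.
Then $h_K\le h_{K'}$ in every sector, with equality at $\pm\bm n_i$. Thus
$K\subset K'$, and the faces of $K$ in the directions $\pm\bm n_i$ are contained
in those of $K'$. The cost of $K'$ in the open sectors is
$2+\kappa_\pm^2\le2+k_\pm^2$. Hence $\mathcal J(K')\le\mathcal J(K)$.

We evaluate $\mathcal J(K')$. The cost on the four rays, of total probability
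$2\rho\eps$, is $1+\tau^2+m_2(c_+)+m_2(c_-)$. Each type of sector has probability
$\rho^2/2$. For the cost at the origin, bisect the sectors. In a half-sector of
angle $\theta$, choose coordinates with the first axis along the bounding ray
$\pm\bm n_i$. The point of $K'$ nearest to $\bm g$ is
$(\min\{g_1,\tau\},\min\{g_2,c\})$ on $\Omega$, and on the rest of the half-sector
the distance is $(|\bm g|-\kappa)_+$. The half-sector therefore contributes
$I(\tau,c,\theta)$. There are four half-sectors of each type, so
\begin{equation}
\label{eq:three}
 \mathcal J(K')=\rho+\tfrac12\sum_\pm\Psi(\tau,c_\pm,\theta_\pm).
\end{equation}

\emph{Step 2: one radius suffices.}
The function (\ref{eq:three}) is continuous and coercive. Its minimum has
$\tau>0$, because a small rhombus improves on $K'=\{\bm 0\}$ to first order. Put
\begin{gather*}
 V=\Epc[(g_1-\tau)_+;\Omega],\qquad W=\Epc[(g_2-c)_+;\Omega],\\
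 L=\sqrt{2/\pi}\,\big(\theta-\arctan(c/\tau)\big)H(\kappa)/\kappa .
\end{gather*}
Then $V\le m_1(\tau)/2$ and $W\le m_1(c)/2$. When we differentiate (\ref{eq:I}),
the terms from the moving edge of $\Omega$ cancel, since the distance is
continuous across it. We obtain
\begin{align}
 \partial_\tau\Psi&=(2\rho\eps+\rho^2)\tau-4\eps^2(2V+\tau L),\nonumber\\
 \partial_c\Psi&=\rho^2c-4\rho\eps\,m_1(c)-4\eps^2(2W+cL).
 \label{eq:der}
\end{align}
Call a corner \emph{cut} if $c<\tau\tan\theta$. At a minimizer, a cut corner has
$\partial_c\Psi\ge0$. It therefore has $c\ge t_*$, where $t_*>0$ solves
$\rho t_*=4\eps m_1(t_*)$.

We claim that $\tau,c_+,c_-$ are not all at least $t_*$ at a minimizer. Suppose
they are. Vary $\tau$, keeping $\kappa$ fixed at a cut corner and
$c=\tau\tan\theta$ at an uncut one. Since $4\eps m_1(\tau)\le\rho\tau$, a cut
corner gives
\[
 \frac{d\Psi}{d\tau}=\partial_\tau\Psi-\frac\tau c\,\partial_c\Psi
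 \ge2\rho\eps\tau-4\eps^2m_1(\tau)>0 .
\]
At an uncut corner $L=0$, and
\[
 \tau\frac{d\Psi}{d\tau}=\tau\partial_\tau\Psi+c\,\partial_c\Psi
 \ge\rho(\tau^2+\rho c^2)-4\eps c\,m_1(c).
\]
If $\rho>1/4$, the right side is positive because
$4\eps m_1(c)\le\rho t_*\le\rho\tau$ and $\tau^2+\rho c^2>\tau c$.

If $\rho\le1/4$, then $t_*>0.8$, as $m_1(0.8)>0.12$. The function $tm_1(t)$
decreases for $t\ge0.8$. Indeed, its derivative is $m_1-tH$, and the mean residual
life $m_1/H$ decreases from $\sqrt{2/\pi}<0.8$. So
$4\eps c\,m_1(c)\le\rho t_*^2\le\rho\tau^2$, and the right side is again positive.
Lowering $\tau$ thus lowers (\ref{eq:three}), which proves the claim.

If the corner of type $+$ were cut, we would have $\tau\ge c_+\ge t_*$. Also
$c_-\ge t_*$, whether that corner is cut or not. This contradicts the claim, so
$c_+=\tau\tan\theta_+$. If $c_-<c_+$, the corner of type $-$ would be cut, and
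$\tau\ge c_+>c_-\ge t_*$ gives the same contradiction.

Hence $\kappa_-\ge\kappa_+$ and $K'=D_\tau\cap B_{\kappa_-}$. The support function
of this intersection is the infimal convolution in (\ref{eq:norm}). With
Proposition~\ref{pr:free}, this proves (i).

\emph{Step 3: the $\ell_1$-norm.}
For a norm $\Phi$, the quantity
$\inf_{\tau\ge0}\Epc\dist^2(\bm g,\tau\partial\Phi(\bm z^0))$ exceeds $\delta$ by
at most $2\sup\{|\bm s|:\bm s\in\partial\Phi(\bm z^0)\}\,|\bm z^0|/\Phi(\bm z^0)$
\cite[Thm.~4.3]{ALMT}. For the $\ell_1$-norm, $\delta$ depends only on the signs.
We may then take unit amplitudes, for which this error is $O(1)$ with high
probability. Thus
$\alpha_{\ell_1}=\min_\tau\mathcal J(D_\tau)=\mathcal A(\tau_1,c_1)$.

Next, $\mathcal A$ is convex as a function of $(\tau,\kappa)$ on the convex cone
$\tau/\cos\theta_+\le\kappa\le\tau/\cos\theta_-$. To see this, note that a convex
combination of sets $D_\tau\cap B_\kappa$ is contained in the set with the
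combined parameters. The same holds for their faces in the directions
$\pm\bm n_i$. The remaining costs, $2+\tau^2/\cos^2\theta_+$ and $2+\kappa^2$, are
convex.

For $r>0$, the best point on the boundary ray $\kappa=\tau/\cos\theta_-$ is
therefore a global minimizer exactly when
$\partial_c\Psi(\tau_1,c_1,\theta_-)\le0$. By (\ref{eq:der}) with $L=0$, this is
(\ref{eq:crit}). At $r=0$ we have $\afree=\alpha_{\ell_1}$, $c_1=\tau_1$ and
$\rho\tau_1=2\eps m_1(\tau_1)$, so (\ref{eq:crit}) holds strictly. The minimizer
$\tau_1$ is unique by strict convexity, hence continuous in $r$. The inequality
thus persists for small $|r|$.
\end{IEEEproof}

As an illustration, take $\rho=0.5$ and $r=0.9$. Evaluating the formulas gives
$\tau_1\approx0.199$ and $\alpha_{\ell_1}\approx0.8365$, in agreement with the
replica value $0.83649$ of \cite{TK2012}. The two sides of (\ref{eq:crit}) are
then about $0.22$ and $0.18$. At the parameters of the experiment in
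\cite{TK2012}, the $\ell_1$-norm is already suboptimal.

\section{Comparison with the universal threshold}
\label{sec:compare}

For $0<u<1$, let $t(u)$ solve $(1-u)t=2u\,m_1(t)$, and put $e(u)=1-2H(t(u))$.
Differentiating in $t$ shows that
\begin{equation}
\label{eq:scalar}
 \min_{t\ge0}\{(1-u)t^2+2u\,m_2(t)\}=u\,(1-e(u)).
\end{equation}
In particular, (\ref{eq:DT}) reads $\alpha_0=1-\eps\,e(\eps)$.

\begin{theorem}
\label{th:below}
In the model (\ref{eq:pair}), for every $0<\rho<1$,
\begin{equation}
\label{eq:below}
 \limsup_{|r|\to1}\afree\le
 1-\frac{\eps^2}2e(\eps^2)-\frac\eps2\,e\Big(\frac{2\eps}{1+\eps^2}\Big)
 <\alpha_0(\rho).
\end{equation}
\end{theorem}

At $\rho=0.5$ the middle expression is about $0.8271$, against
$\alpha_0\approx0.8313$.

\begin{IEEEproof}
Fix $\tau,c>0$. This pair is admissible in (\ref{eq:main}) once $|r|$ is close to
one. As $|r|\to1$ we have $\theta_+\to0$, so
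$I(\tau,\tau\tan\theta_+,\theta_+)\to0$ and $m_2(\tau\tan\theta_+)\to1/2$. Also
\[
 I(\tau,c,\theta_-)\le I(\tau,c,\pi/2)\le\tfrac12\big(m_2(\tau)+m_2(c)\big),
\]
because the set $\{|s_1|\le\tau\}\cap B_\kappa$ contains the rectangle
$[-\tau,\tau]\times[-c,c]$. Substituting in (\ref{eq:Psi}), we find
\begin{align}
 2\limsup\afree\le{}&2\rho+\rho\eps
 +\big[(1-\eps^2)\tau^2+2\eps^2m_2(\tau)\big]\nonumber\\
 &+\big[\tfrac12\rho^2c^2+2\eps\,m_2(c)\big].
 \label{eq:split}
\end{align}
Put $b=2\eps/(1+\eps^2)$, so that $(1-b)/b=\rho^2/(2\eps)$. By (\ref{eq:scalar}),
the minima of the two brackets are $\eps^2(1-e(\eps^2))$ and $\eps(1-e(b))$. This
gives the first inequality in (\ref{eq:below}). The second is the following lemma.
\end{IEEEproof}

\begin{lemma}
For $0<\eps<1$ and $b=2\eps/(1+\eps^2)$,
\begin{equation}
\label{eq:lemma}
 e(b)+\eps\,e(\eps^2)>2e(\eps).
\end{equation}
\end{lemma}

\begin{IEEEproof}
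Let $M(t)=t+2m_1(t)$, and regard $e$ also as the function $1-2H(t)$ of $t$. Then
$u=t/M$, $dM/dt=e$ and $M-te=2\phi$. Hence $du/dt=2\phi/M^2$, and the derivatives
of $e$ with respect to $u$ are
\begin{equation}
\label{eq:ode}
 e'=M^2,\qquad e''=\frac{M^3}{\phi}\,e=\frac{2\beta}{1-u}\,e,\qquad
 \beta:=\frac{M^2m_1}{\phi}.
\end{equation}
So $e$ is convex in $u$, with $e(0)=0$. Put $a=\eps^2$. Then $e(u)\ge u\,e(a)/a$
and $e'(u)\ge e(a)/a$ for $u\ge a$.

\emph{Reduction.}
With $\lambda=(1+\eps)/(1+\eps^2)>1$, we have $\eps-a=\eps\rho$ and
$b-\eps=\lambda\eps\rho$. Let $\omega$ be the tent function that vanishes at $a$
and $b$ and equals one at $\eps$. Put
\[
 \Delta=\frac{e(b)-e(\eps)}{b-\eps}-\frac{e(\eps)-e(a)}{\eps-a}
 =\int_a^b\omega\,e''\,du .
\]
The second difference quotient is at least $e(a)/a$, so
\[
 e(b)-2e(\eps)+e(a)\ge\eps\rho\big[\lambda\Delta+(\lambda-1)e(a)/\eps^2\big].
\]
Since $\eps\lambda+(\lambda-1)/\eps=1$, the right side exceeds $\rho\,e(a)$ if
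$\Delta>e(a)$. This yields (\ref{eq:lemma}), so it remains to prove $\Delta>e(a)$.

\emph{The case $\eps\le0.3$.}
The ratio $M^3/\phi$ increases from its value $4/\pi$ at $t=0$. Therefore
\begin{align*}
 \frac{\Delta}{e(a)}&\ge\frac4{\pi\eps^2}\int_a^b\omega\,u\,du\\
 &=\frac2{3\pi}\Big[\frac4{(1+\eps^2)^2}+\frac2{1+\eps^2}-\eps-\eps^2\Big].
\end{align*}
The bracket decreases in $\eps$, and at $\eps=0.3$ it exceeds $4.8>3\pi/2$.

\emph{The case $\eps>0.3$.}
We first show that $\beta\ge5/12$ for all $t\ge0$. We have $\beta(0)=2/\pi$ and
$\beta(t)\to1$ as $t\to\infty$. At a critical point, $2e/M-H/m_1+t=0$. Since
$MH/m_1=\phi/m_1-e$, this gives $1/\beta=(tM+3e)/M^2$. It thus suffices to show
that
\[
 G(t):=12M^2-5tM-15e\ge0 .
\]
Its second derivative in $t$ is $24e^2-10e+48M\phi+20t\phi$. This is positive if
$e\ge5/12$. Otherwise $t<0.55$ and $48M\phi>12$, so it is positive again.

The normal table gives $(\phi,e)=(0.28969,0.57629)$ at $t=0.8$ and
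$(0.26609,0.63188)$ at $t=0.9$. With $M=te+2\phi$ and
$G'=24Me-5M-5te-30\phi$, we get
\[
 G'(0.8)<-1,\qquad0<G'(0.9)<0.4,\qquad G(0.9)>0.1 .
\]
The convex function $G$ has its minimum in $[0.8,0.9]$, where it exceeds
$0.1-0.04>0$.

By (\ref{eq:ode}), we now have $\Delta\ge\frac56\,e(a)\,Q$, where
\begin{align*}
 Q&=\frac1{\eps^2}\int_a^b\frac{\omega\,u}{1-u}\,du\\
 &=\frac{1+\lambda}2+\sum_{j\ge2}\eps^{j-2}\,\frac{\lambda^j-(-1)^j}{j(j+1)} .
\end{align*}
The series is obtained by substituting $u=\eps+\lambda\eps\rho s$ and
$u=\eps-\eps\rho s$ on the two sides of the tent and expanding in $s\in[0,1]$. All
its terms are nonnegative. We keep $j=2,3,5$ and use $\lambda\ge1$ and
$\eps^3\ge(3\eps-1)/4$ to get
\[
 Q\ge1+\frac56(\lambda-1)+\frac\eps6+\frac{3\eps-1}{60}.
\]
The right side is concave on $[0,1]$, because
$d^2\lambda/d\eps^2=2(\eps-1)(\eps^2+4\eps+1)/(1+\eps^2)^3$. It exceeds $1.208$ at
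$\eps=0.3$ and equals $6/5$ at $\eps=1$. Hence $Q>6/5$ on $[0.3,1)$, and
$\Delta>e(a)$.
\end{IEEEproof}

The bound (\ref{eq:split}) has a simple reading for $r$ near one. The first
bracket comes from $\ell_1$ recovery of the pair sums $x_1+x_2$, which have
density $1-\eps^2$. The second comes from recovery of the differences once the
sums are known. This resembles one step of the analog polarization of
Haghighatshoar and Abbe \cite{HA}. Here both stages are carried out by a single
convex program.

\section{Larger blocks and the information-theoretic limit}
\label{sec:large}

The same mechanism can be given $w$ stages. We extend (\ref{eq:pair}) by
\begin{equation}
\label{eq:kernel}
 R_{ij}=r^{(i-j)^2},\qquad0\le i,j<w,\quad0<r<1 .
\end{equation}
The penalty will now use the amplitude density.

\begin{theorem}
\label{th:large}
Let $0<\rho<1$, and let the nonzero entries be i.i.d.\ with a known symmetric
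density of finite variance. Then $\aprior\ge\rho$ for every $\bm R$. For the
matrix (\ref{eq:kernel}) and every fixed $w$,
\begin{equation}
 \limsup_{r\to1}\aprior\le\rho+\frac{1-\rho^w}{w}.
\end{equation}
In particular, the infimum of $\aprior$ over $w$ and $r$ is $\rho$.
\end{theorem}

\begin{IEEEproof}
We use Proposition~\ref{pr:prior}. Let $\bm X$ be a block, and let $k$ be its
number of nonzero entries. Given the support, $\bm Z$ has a density on a
$k$-dimensional subspace. Almost everywhere on the part of this subspace where
$f$ is finite, the restriction of $f$ is differentiable. At such points
$\partial f$ lies in an affine subspace of codimension $k$, so $C_f\ge k$. This
proves $\aprior\ge\rho$.

\emph{Step 1: successive moments.}
Define $y_m(\bm x)=\sum_{i=0}^{w-1}i^mx_i$, with $0^0=1$, and write
$\bm y_{<m}=(y_0,\dots,y_{m-1})$. Fix $1\le m<w$. Any $m$ columns of the matrix of
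the map $\bm y_{<m}$ are independent, by Vandermonde's determinant. On the event
$k\ge m$, the vector $\bm y_{<m}(\bm X)$ therefore has a density.

On the event $k<m$, almost surely $\bm X$ is the only vector with fewer than $m$
nonzero entries and the same value of $\bm y_{<m}$. To check this, let $S$ be its
support and let $|S'|<m$. If $S\subset S'$, the columns in $S'$ are independent,
so no other vector supported in $S'$ has that value. If $S\not\subset S'$, the
span of the columns in $S'$ meets that of the columns in $S$ in a proper subspace
of the latter, which has probability zero.

Fix $\eta>0$. For each $S$ with $|S|<m$, choose a compact set $E_S$ of vectors
with support $S$ and this uniqueness property, so that
$\Prb(\bm X\in\bigcup_SE_S)\ge\Prb(k<m)-\eta$. The images of the $E_S$ under
$\bm y_{<m}$ are disjoint compact null sets in $\Real^m$. They have a bounded open
neighborhood $U$ with $\Prb(k\ge m,\ \bm y_{<m}\in U)\le\eta$.

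On each $E_S$, the moment $y_m$ is a linear function of $\bm y_{<m}$. Hence there
are smooth functions $\xi$ and $\chi$, compactly supported in $U$, with
$\xi(\bm y_{<m})=y_m$ and $\chi(\bm y_{<m})=1$ on every $E_S$. Choose $B$ with
$\Prb(|y_m|\ge B)\le\eta$. For $\Lambda,\Lambda'>0$, put
\begin{align*}
 f_m(\bm y)={}&\Lambda\Big(|y_m-\xi(\bm y_{<m})|
 -B\big(1-\chi(\bm y_{<m})\big)\Big)_+\\
 &+\Lambda'\sqrt{1+|\bm y_{<m}|^2}.
\end{align*}
This is a maximum of three smooth functions. Each is the sum of an affine
function of $y_m$, a compactly supported function of $\bm y_{<m}$, and the last
term. For large $\Lambda'$ all three are convex. Thus $f_m$ is convex and
Lipschitz.

Its subdifferential $\partial_mf_m$ in the variable $y_m$ always lies in
$[-\Lambda,\Lambda]$. It is this whole interval on the sets $E_S$. It is $\{0\}$
when $\bm y_{<m}\notin U$ and $|y_m|<B$. Consequently
\begin{align}
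 &\Epc\dist^2\big(g_m,\partial_mf_m(\bm y(\bm X))\big)\nonumber\\
 &\qquad\le\Prb(k\ge m)+2m_2(\Lambda)+3\eta(1+\Lambda^2).
 \label{eq:stage}
\end{align}
The same bound holds for $m=0$ with $f_0=0$.

\emph{Step 2: separation of scales.}
Put $\gamma=-2\ln r$, $b_m=\sqrt{\gamma^m/m!}$ and
$\bm D=\mathrm{diag}(r^{i^2})$. Expanding
$R_{ij}=r^{i^2}r^{j^2}\exp(\gamma ij)$ gives
\[
 \bm x^T\bm R\bm x=\sum_{m\ge0}b_m^2\,y_m(\bm D\bm x)^2 .
\]
Use the coordinates $\zeta_m=b_my_m(\bm D\bm x)$ for $m<w$. As $\gamma\to0$, the
terms with $m\ge w$ sum to $O(\gamma^w)|\bm D\bm x|^2$, which is
$O(\gamma)|\bm\zeta|^2$. Hence $\sqrt{\bm R}\bm x$ equals
$(\bm I+O(\gamma))\bm\zeta$ up to an orthogonal transformation. Take
\[
 f=\sum_{m<w}b_m\,f_m(\zeta_0/b_0,\dots,\zeta_m/b_m).
\]

The subgradients of $f$ in $\bm\zeta$ are bounded uniformly as $\gamma\to0$. The
$m$th summand contributes $O(b_m/b_j)=O(\sqrt\gamma)$ to a coordinate $j<m$, and
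nothing to a coordinate $j>m$. To coordinate $m$ it can contribute any element of
$\partial_mf_m$, since a partial subgradient of a finite convex function extends
to a full one. Uniformly in $\bm x$, the cost of $f$ is thus at most
\[
 \sum_{m<w}\Epc_{\bm g}\dist^2\big(g_m,\partial_mf_m(\bm y(\bm D\bm x))\big)
 +O(\sqrt\gamma).
\]
The sum is a bounded function of $\bm D\bm x$ that does not otherwise depend on
$r$. The law of $\bm D\bm X$ tends to that of $\bm X$ in total variation, because
the amplitudes have a density.

We now apply (\ref{eq:stage}) and let $r\to1$, then $\eta\to0$, then
$\Lambda\to\infty$. This gives
\[
 w\limsup_{r\to1}\aprior\le\sum_{m=0}^{w-1}\Prb(k\ge m)=1+\rho w-\rho^w,
\]
as required.
\end{IEEEproof}

\section{Summary and Discussion}
\label{sec:summary}

We optimized the convex penalty for Gaussian matrices with blockwise correlation.
For pairs and arbitrary amplitudes, the optimum is the norm (\ref{eq:norm}), whose
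dual ball is a rhombus cut by a disc. For weak correlation the disc cuts nothing
off, and the threshold studied in \cite{TK2012} is the amplitude-free limit of all
convex recovery. For strong correlation the optimal threshold lies below the
universal one at every density. With larger blocks and a known amplitude density,
convex recovery comes arbitrarily close to the information-theoretic limit. The
gap between $\alpha_0$ and $\rho$ is therefore not forced by convexity, even for
matrices with i.i.d.\ Gaussian rows.

These results concern exact recovery without noise. The gains in
Theorems~\ref{th:below} and \ref{th:large} are proved for $|r|$ near one, where
$\bm R$ is ill-conditioned, and we make no claim about noise sensitivity there.
We have not shown that the values of $r$ satisfying (\ref{eq:crit}) form an
interval. It also remains to decide whether the excess $1/w$ in
Theorem~\ref{th:large} has the optimal order, and to find the infimum of $\afree$
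over large blocks. Proposition~\ref{pr:free} turns the last question into an
extremal problem for convex bodies in $\Real^w$.

\end{document}
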